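\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Change Detection of Markov Kernels with a Short Buffer:\\
A Sharp Threshold and the Optimal CUSUM Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a buffer a CUSUM rule needs to detect every change of size at least $\Delta$, in maximum mean discrepancy, between Markov kernels that satisfy Doeblin's condition with constants $(l,\lambda)$. Existing guarantees require a buffer of order $\Delta^{-2}$. We assume that the pre-change kernel has a nonatomic invariant law and, with respect to it, a bounded density whose infimum exceeds $1-(1-\lambda)^{1/l}$. The threshold is then $r_*=2l\log\Delta/\log(1-\lambda)$, up to an additive constant. Below it, no CUSUM rule whose increment is a fixed bounded function of the buffer has both an exponential mean time between false alarms and a uniformly linear mean delay. For a buffer of length $r$ with $1\ll r-r_*\ll\Delta^{-2}$, the best ratio of the delay to the logarithm of the false alarm time is asymptotic to $2\tr(\Gamma^2)/((r-r_*)\Delta^4)$, where $\Gamma$ is a long-run covariance operator. Here the alarm level tends to infinity first, and then $\Delta\to0$. A kernel statistic that knows neither Markov kernel attains this constant, given an accurate reference sample.
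\end{abstract}

\section{Introduction}
A sequential change detector should stop soon after the law of a data stream changes, and rarely otherwise. When the laws are unknown, a common design keeps the latest observations in a buffer, compares them with reference data through the maximum mean discrepancy (MMD) \cite{gretton}, and feeds the result to the cumulative sum (CUSUM) recursion \cite{page}. For independent data the squared MMD has an unbiased estimator, and a buffer of two observations suffices for changes of any prescribed size \cite{flynn}.

Chen, Tang and Gupta \cite{ctg} extended this design to uniformly ergodic Markov chains on a general state space by embedding the law of a transition. They bound the mean time between false alarms (MTBFA) and the mean delay (MD). To absorb the bias of the MMD on $r$ dependent transitions, they subtract an offset of at least $r^{-1/2}$. As a result, their delay bound covers a change of size $\Delta$ only if $r>4/\Delta^2$. The later versions for hidden Markov models \cite{zhang} and mixing processes \cite{cgss} keep an offset of the same order.

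For uniformly ergodic chains, these works obtain a delay proportional to $\log\text{MTBFA}$, which is the right order \cite{lorden,lai}. The information bounds, including the recent ones in \cite{ram,kalinke}, place no restriction on the buffer. Window lengths have been analyzed for independent data \cite{xmx,weixie}. To our knowledge, it has not been determined how much buffer the dependence itself demands, or what delay is possible with a given buffer.

\textbf{Our Contribution:} We answer both questions for CUSUM rules whose increment, or \emph{score}, is an arbitrary fixed bounded function of the buffer. The delay is the worst case over all Doeblin post-change kernels at distance at least $\Delta$. We let the alarm level tend to infinity and then let $\Delta\to0$. For every pre-change kernel that satisfies Assumption \ref{asp:density} below, we prove the following.
\begin{itemize}
\item There is a \textbf{sharp threshold} at a buffer length $r_*$ of order $\log(1/\Delta)$. If $r$ is a constant below $r_*$, no score works, even one that knows the pre-change kernel. If $r$ is a constant above $r_*$, some score does.

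\item For $1\ll r-r_*\ll\Delta^{-2}$, where the delay bound of \cite{ctg} does not apply, we prove a \textbf{lower bound on the delay with the exact constant}. An MMD statistic that discards short lags attains it.

\item For $r\gg\Delta^{-2}$, the optimal coefficient of $\log\text{MTBFA}$ is of order $\Delta^{-2}$, and we find its constant. The bounds in \cite{ctg} give a coefficient of order $\Delta^{-6}$ at best.

\item The squared MMD has \textbf{no unbiased bounded estimator} from a buffer of fixed length. The least worst-case bias is of order $(1-\lambda)^{r/l}$.
\end{itemize}

The main new step is Lemma \ref{lem:construction}. It builds alternatives that forget their past at the required rate, yet whose likelihood ratio on about $r_*$ transitions is exactly linear in the perturbation. Three other ingredients have precedents. Cooper and Meyn \cite{cooper} evaluate a mismatched CUSUM by the product of its drift and its false alarm exponent, and relate this product to relative entropy; Lemma \ref{lem:entropy} is a weak duality statement of that type. Storing a variable in the fine digits of an observation is used by Shah and Peters \cite{shah}. Removing near-diagonal terms to reduce the bias caused by serial dependence appears in \cite{theiler,wangshao}.

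Section \ref{sec:prelim} fixes notation. Section \ref{sec:problem} defines the problem and states three lemmas. Section \ref{sec:main} gives the test statistic and the theorems, and Section \ref{sec:numerical} a numerical case. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
Let $\X$ be a Polish space. Fix an integer $l\ge1$ and $\lambda\in(0,1)$, and put
\[
\theta=(1-\lambda)^{1/l},\qquad \eta=1-\theta .
\]
Let $\Dc$ be the set of Markov kernels $Q$ for which some probability measure $\phi$ satisfies $Q^l(x,\cdot)\ge\lambda\phi$ for all $x$. Each $Q\in\Dc$ has a unique invariant law $\pi_Q$, and \cite[Theorem 16.2.4]{meyn}
\begin{equation}\label{eq:mix}
\sup_{x,E}|Q^n(x,E)-\pi_Q(E)|\le(1-\lambda)^{\lfloor n/l\rfloor}\le \theta^n/(1-\lambda).
\end{equation}
The one-step bound $Q(x,\cdot)\ge\eta\phi$ implies $Q\in\Dc$. Indeed, if $Q=\eta\phi+\theta Q'$, then $Q^l-\theta^lQ'^l$ does not depend on $x$ and has mass $\lambda$. We write $\E_Q$ for expectation under the stationary chain, and $\F_t$ for the past up to time $t$.

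Let $k$ be a continuous positive definite kernel on $\X^2$ with $|k|\le1$. Its feature map $\psi(x,y)=k((x,y),\cdot)$ takes values in a separable Hilbert space. We assume that $k$ is characteristic, that is, distinct laws on $\X^2$ give $\psi$ distinct means. For a function $f$ on $\X^2$ we abbreviate $f(X_{t-1},X_t)$ to $f_t$. As in \cite{ctg}, kernels are compared through their stationary transitions:
\[
\mu_Q=\E_Q\psi_1,\qquad \gamma_k(P,Q)=\|\mu_P-\mu_Q\|.
\]

Fix $P\in\Dc$ and write $\pi=\pi_P$. Put
\[
\xi=\psi-\mu_P,\qquad h(x)=\sum_{t\ge1}\E_P[\xi_t\mid X_0=x],\qquad D(x,y)=\xi(x,y)+h(y)-h(x).
\]
By \eqref{eq:mix}, $h$ is bounded and $\int h\,d\pi=0$. Under $P$, the $D_t$ are bounded martingale differences. Define
\[
\Gamma(x)=\int D(x,y)\otimes D(x,y)\,P(x,dy),\qquad \Gamma=\int\Gamma(x)\,\pi(dx).
\]
The trace class operator $\Gamma$ is the long-run covariance of $(\psi_t)$. Its eigenvalues are $\kappa_1\ge\kappa_2\ge\cdots$, with orthonormal eigenvectors $f^1,f^2,\dots$. We use Pinelis' inequality \cite[Theorem 3.5]{pinelis}: Hilbert space valued martingale differences of norm at most $C$ satisfy
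\begin{equation}\label{eq:pinelis}
\Prob\big(\|D_1+\dots+D_n\|\ge x\sqrt n\big)\le2e^{-x^2/(2C^2)} .
\end{equation}
Constants may depend on $k,P,l,\lambda$ and on auxiliary parameters that are held fixed. In statements about $\Delta\to0$ they do not depend on $\Delta$, $r$ or $Q$.

\section{Problem Formulation}\label{sec:problem}
Up to an unknown time $\tau\ge0$, the observations $(X_t)_{t\le\tau}$ form a stationary chain with kernel $P$. Later transitions use $Q$. Monitoring starts at time $1$ with a full buffer.

\begin{assumption}[Doeblin Class]\label{asp:doeblin}
$P\in\Dc$, and $Q$ belongs to $\Qc_\Delta=\{Q\in\Dc:\gamma_k(P,Q)\ge\Delta\}$.
\end{assumption}

Assumption \ref{asp:doeblin} is in force throughout. The next one gives $P$ room to be perturbed within $\Dc$, and is imposed only where stated.

\begin{assumption}[Regular Pre-Change Kernel]\label{asp:density}
The law $\pi$ has no atoms, and $P(x,dy)=p(x,y)\pi(dy)$ with $\eta<p_-\le p\le p_+<\infty$.
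\end{assumption}

\subsection{Buffered CUSUM Rules}
For $r\ge1$, the buffer $B_t=(X_{t-r},\dots,X_t)$ holds $r$ transitions. A score is a bounded Borel function $s:\X^{r+1}\to\mathbb R$. It may depend on $P$, on $\Delta$, and on a reference sample that is independent of the stream and on which we condition. It does not depend on the alarm level $b$. Put
\[
S_{j:n}=\sum_{t=j}^ns(B_t),\qquad T=\inf\Big\{n\ge1:\max_{1\le j\le n}S_{j:n}\ge b\Big\}.
\]
The rule of \cite{ctg} has this form, since its minimum sample size has no effect when $b$ is large. Let $\text{MTBFA}=\E_PT$ and $\text{MD}_Q=\sup_\tau\E_\tau[T-\tau\mid T>\tau]$, where $\E_\tau$ refers to a change to $Q$ at time $\tau$.

\begin{definition}
A score \emph{achieves} $(\beta,d)\in(0,\infty)^2$ if
\[
\liminf_{b\to\infty}\frac{\log\text{MTBFA}}{b}\ge\beta,\qquad
\limsup_{b\to\infty}\frac{\text{MD}_Q}{b}\le\frac1d\quad\text{for all }Q\in\Qc_\Delta .
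\]
The \emph{optimal delay coefficient} $\K_r(\Delta)$ is the infimum of $1/(\beta d)$ over all pairs achieved by scores on $\X^{r+1}$, with $\inf\emptyset=\infty$.
\end{definition}

Thus $\K_r(\Delta)$ is the best coefficient of $\log\text{MTBFA}$ that a pair of bounds like Theorems 4 and 5 of \cite{ctg} can yield. It is nonincreasing in $r$.

\subsection{Drift and Entropy}
For a bounded sequence $Y=(Y_t)$ that is stationary under $P$, let
\[
\Lambda(Y)=\limsup_{n\to\infty}\frac1n\log\E_P\exp\sum_{t=1}^nY_t .
\]
By H\"older's inequality, $\Lambda$ is convex. We write $Y\equiv Y'$ if the partial sums of $Y-Y'$ are uniformly bounded; then $\Lambda(Y)=\Lambda(Y')$. We identify $s$ with the sequence $s(B_t)$. The first lemma is standard.

\begin{lemma}\label{lem:drift}
(a) For $Q\in\Dc$, $\text{MD}_Q/b$ tends to $1/\E_Qs$ if $\E_Qs>0$, and to $\infty$ otherwise.

(b) If $\beta>0$ and $\Lambda(\beta s)<0$, then $\liminf b^{-1}\log\text{MTBFA}\ge\beta$. Such a $\beta$ exists if $\E_Ps<0$.
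\end{lemma}
\begin{proof}
See Appendix \ref{app:drift}.
\end{proof}

Call the law $\nu$ of a stationary process a \emph{Doeblin limit} if there are $Q_N\in\Dc$ with $\E_{Q_N}f\to\E_\nu f$ for every bounded Borel function $f$ of finitely many coordinates. Call it \emph{admissible} if, in addition, $\|\E_\nu\xi_1\|>\Delta$. In that case, taking inner products with $\E_\nu\xi_1$ shows that $Q_N\in\Qc_\Delta$ for large $N$. Hence every finite mixture $\nu$ of admissible laws satisfies
\begin{equation}\label{eq:inf}
\inf_{Q\in\Qc_\Delta}\E_Qs\le\E_\nu s\qquad\text{for every score }s.
\end{equation}
We write $Z_n$ for the density of $(X_0,\dots,X_n)$ under $\nu$ with respect to its stationary law under $P$. Statements about densities hold almost everywhere.

\begin{lemma}\label{lem:entropy}
Let Assumption \ref{asp:density} hold. Let $\nu$ be a finite mixture of admissible laws whose density $Z_r$ is bounded away from $0$ and $\infty$. If a score on $\X^{r+1}$ achieves $(\beta,d)$, then
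\[
\beta d\le H_r(\nu):=\E_P\big[Z_r\log(Z_r/Z_{r-1})\big].
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:entropy}.
\end{proof}

\subsection{Alternatives That Cancel Their Own Correlations}
Consider the kernels $(1+z)P$ and $(1-z)P$, where $z(x,y)$ is of size $\Delta$. Averaging their path densities removes the terms that are linear in $z$, but leaves the products $z_iz_{i+j}$, which are of size $\Delta^2$. A chain can cancel such a product if it remembers $z_i$ for $j$ steps. Doeblin's condition lets it do so with probability $\theta^j$. This suggests the threshold
\[
r_*=\frac{2\log\Delta}{\log\theta},\qquad\text{that is,}\qquad\theta^{r_*}=\Delta^2 .
\]
The next lemma performs the cancellation exactly, and to all orders in $z$.

\begin{lemma}\label{lem:construction}
Under Assumption \ref{asp:density}, for all small $\epsilon$ there is an integer $R=2\log\epsilon/\log\theta+O(1)$ with the following property. Let $z:\X^2\to[-\epsilon,\epsilon]$ be Borel, with $\int z(x,y)P(x,dy)=0$ for all $x$. Then there is a Doeblin limit $\nu_z$ such that:
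\begin{enumerate}
\item[(a)] $Z_0=1+O(\epsilon)$ and $Z_{n+1}=Z_n+z_{n+1}c_n$, where $c_n$ is a function of $X_0,\dots,X_n$ and, uniformly for $0\le n\le\epsilon^{-1/2}$,
\[
c_n=1+\sum_{1\le i\le n-R}z_i+O(\epsilon).
\]
\item[(b)] If also $\int z(x,y)p(x,y)\pi(dx)=0$ for all $y$, then $Z_n=1+z_1+\dots+z_n$ for all $n\le R+1$.
\end{enumerate}
Moreover, the kernel $(1+z)P$ belongs to $\Dc$, and its invariant density with respect to $\pi$ is $1+O(\epsilon)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:construction}.
\end{proof}

\subsection{Examples}
\begin{example}[Nonlinear system]
Independent observations with a nonatomic law satisfy Assumption \ref{asp:density} for every $(l,\lambda)$. More generally, let $X_{t+1}=F(X_t)+W_{t+1}$ on a torus, where $F$ is Borel and the i.i.d.\ noise has a density with values in $[g_-,g_+]$. The invariant density has values in the same interval, so the assumption holds if $g_-/g_+>\eta$. The linear systems with bounded noise in \cite{ctg} need not satisfy it. Theorem \ref{thm:upper} below does not require it.
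\end{example}

\begin{example}[Finite state space]\label{ex:finite}
The absence of atoms cannot simply be dropped from Assumption \ref{asp:density}. Let $\X$ be finite and let $P$ have positive entries. For a closed walk $c=(x,y,w,x)$, put $P_c=P(x,y)P(y,w)P(w,x)$. For $j=0,1,2$, let $I_c^j$ indicate that the buffer starts at $x$ and begins with $j$ traversals of $c$. The score $s=\sum_c(I_c^2-2P_cI_c^1+P_c^2I_c^0)$ uses six transitions, and
\[
\E_Qs=\sum_c\pi_Q(x)(Q_c-P_c)^2 .
\]
Suppose that this vanishes, and pick $o$ with $\pi_Q(o)>0$. The ratio $\varrho=Q/P$ satisfies $\varrho(o,y)\varrho(y,w)\varrho(w,o)=1$ for all $y,w$. Hence $\varrho(y,w)=g(w)/g(y)$ with $g=\varrho(\cdot,o)$. The row sums give $Pg=g$, so $g$ is constant and $Q=P$. By compactness, $\E_Qs$ has a positive lower bound on $\Qc_\Delta$. Subtracting half of it from $s$ and applying Lemma \ref{lem:drift} gives $\K_6(\Delta)<\infty$ for every $\Delta>0$.
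\end{example}

\section{Main Results}\label{sec:main}
We first define the test statistic. Let $\hat\mu$ be the average of $\psi$ over $m$ consecutive reference transitions from $P$. The martingale decomposition gives $\E\|\hat\mu-\mu_P\|^2\le C/m$. So if $m\Delta^2\to\infty$, then with probability tending to one
\begin{equation}\label{eq:ref}
\|\hat\mu-\mu_P\|=o(\Delta).
\end{equation}
Put $g=\lceil r_*+\sqrt{r-r_*}\,\rceil$ and
\begin{equation}\label{eq:score}
s(B_t)=\frac1{r-g}\sum_{j=g}^{r-1}\ip{\psi_t-\hat\mu}{\psi_{t-j}-\hat\mu}-\frac{\Delta^2}{2}.
\end{equation}
This score is computed from kernel evaluations. Besides the data, it uses only $\Delta$, $l$ and $\lambda$.

\begin{theorem}[Buffer Lower Bound]\label{thm:blind}
Under Assumption \ref{asp:density}, $\Gamma\ne0$, and there is a constant $A$ such that the following holds for all small $\Delta$. If $r\le r_*-A$, then every score satisfies
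\[
\inf_{Q\in\Qc_\Delta}\E_Qs\le\E_Ps,
\]
and $\K_r(\Delta)=\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:blind}.
\end{proof}

The inequality in Theorem \ref{thm:blind} is not specific to CUSUM. It says that no test based on $r$ consecutive transitions has worst-case power above its size.

\begin{theorem}[MD Lower Bound]\label{thm:lower}
Let Assumption \ref{asp:density} hold. If $\Delta\to0$, $r-r_*\to\infty$ and $r\Delta^2\to0$, then
\[
\K_r(\Delta)\ge(1-o(1))\,\frac{2\tr(\Gamma^2)}{(r-r_*)\Delta^4}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
Let $P\in\Dc$ be any kernel with $\Gamma\neq0$, and let \eqref{eq:ref} hold. If $\Delta\to0$, $r-r_*\to\infty$ and $r\Delta^2\to0$, then the score \eqref{eq:score} achieves
\[
\beta=(1-o(1))\frac{(r-r_*)\Delta^2}{\tr(\Gamma^2)},\qquad d=(1-o(1))\frac{\Delta^2}{2}.
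\]
In particular, the bound in Theorem \ref{thm:lower} is an asymptotic equality.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

For long buffers, the limit is set by the classical information bound \cite{lorden,lai}. The statistic of \cite{ctg} approaches it once its offset is retuned.

\begin{theorem}[Long Buffers]\label{thm:long}
Let Assumption \ref{asp:density} hold. If $\Delta\to0$ and $r\Delta^2\to\infty$, then
\[
\K_r(\Delta)=(1+o(1))\,\frac{2\kappa_1}{\Delta^2}.
\]
Under \eqref{eq:ref}, the score $\|n^{-1}\sum_{j=0}^{n-1}\psi_{t-j}-\hat\mu\|-\Delta/2$ with $n=\lceil A/\Delta^2\rceil$ approaches this value as the constant $A$ grows.
\end{theorem}
\begin{proof}
See Appendix \ref{app:long}.
\end{proof}

\begin{corollary}\label{cor:all}
Let Assumption \ref{asp:density} hold.
\begin{enumerate}
\item[(a)] There is a constant $A$ such that, uniformly for small $\Delta$ and $r\ge r_*+A$,
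\[
\K_r(\Delta)\asymp\frac1{\Delta^2}+\frac1{(r-r_*)\Delta^4}.
\]
\item[(b)] As $r\to\infty$, $\ \inf_s\sup_{Q\in\Dc}|\E_Qs-\gamma_k(P,Q)^2|\asymp\theta^r$, the infimum being over scores on $\X^{r+1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Theorems \ref{thm:lower} and \ref{thm:upper} hold along every sequence in their regime. They therefore cover $r_*+A\le r\le1/(A\Delta^2)$ for some $A$. Larger $r$ follow from monotonicity and Theorem \ref{thm:long}.

(b) Take $A$ from Theorem \ref{thm:blind} and put $\Delta^2=\theta^{r+A}$. If $s$ has worst-case bias $x$, then $\Delta^2-x\le\inf_{\Qc_\Delta}\E_Qs\le\E_Ps\le x$. So $x\ge\theta^{r+A}/2$. Conversely, $\ip{\xi_1}{\xi_r}$ has bias $O(\theta^r)$ by \eqref{eq:mix}.
\end{proof}

For comparison, the bounds of \cite{ctg} have $\beta=4\epsilon/\alpha^2$ and, for a change of size $\Delta$, $d\le\Delta-2r^{-1/2}-\epsilon$, where $\epsilon$ is a tuning parameter. Their $\alpha$ exceeds twice the Doeblin lag of the buffer chain, so $\alpha\ge2r$. These bounds thus require $r>4/\Delta^2$ and give $1/(\beta d)\ge\alpha^2/\Delta^2\ge64/\Delta^6$.

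\section{Numerical Illustration}\label{sec:numerical}
The figures here come from a direct calculation, not from simulation. Take $l=1$, $\lambda=1/2$, $\Delta=0.01$ and an exact reference $\hat\mu=\mu_P$. Then $r_*\approx13.3$, whereas the delay bound of \cite{ctg} needs $r>40{,}000$. By \eqref{eq:mix} and $\E_Q\|\psi_1-\mu_Q\|\le1$,
\[
\big|\E_Q\ip{\xi_t}{\xi_{t-j}}-\gamma_k(P,Q)^2\big|\le2\theta^{j-1}\qquad(Q\in\Dc).
\]
For $j=17$ the right side is below $\Delta^2/2$. By Lemma \ref{lem:drift}, the score $\ip{\xi_t}{\xi_{t-17}}-\Delta^2/2$ has an exponential MTBFA and a linear MD with $r=18$. So short a buffer is costly in delay, as the factor $\Delta^{-4}$ in Corollary \ref{cor:all} indicates.

\section{Conclusion}
For regular pre-change kernels, a buffered CUSUM rule needs $r_*+O(1)$ transitions to cover all Doeblin changes of size $\Delta$. To first order, each further transition adds $\Delta^4/(2\tr(\Gamma^2))$ to the reciprocal of the optimal delay coefficient, as long as $r\Delta^2$ is small.

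We have not determined the constant when $r\Delta^2$ has a finite positive limit. The lower bounds concern a single accumulated score, and do not cover banks of CUSUM rules or detectors that store a running embedding. The kernels built in Lemma \ref{lem:construction} have bounded but rapidly oscillating densities. In view of Example \ref{ex:finite}, it is natural to ask how the threshold changes under a smoothness constraint on $Q$.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:drift}}\label{app:drift}
(a) After the change, $(B_t)$ is a Markov chain. By \eqref{eq:mix} it converges geometrically, uniformly in its initial state, so Poisson's equation for $s$ has a bounded solution. Therefore $S_{\tau+1:\tau+n}-n\E_Qs$ stays within a constant of a martingale with bounded increments. If $\E_Qs>0$, apply optional stopping at the first $n$ with $S_{\tau+1:\tau+n}\ge b$. This bounds the mean delay, given any past, by $(b+O(1))/\E_Qs$.

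Conversely, take $\tau=0$. Almost surely $S_{1:n}/n\to\E_Qs$, so $\max_{j\le i\le n}S_{j:i}\le n(\E_Qs)^++o(n)$. Hence $\liminf T/b\ge1/(\E_Qs)^+$, and Fatou's lemma applies.

(b) If $\Lambda(\beta s)<0$, then $C=\sum_n\E_Pe^{\beta S_{1:n}}$ is finite. Stationarity and a union bound give $\Prob(T\le n)\le Cne^{-\beta b}$, which implies the first claim. The martingale decomposition and Hoeffding's lemma give $\Lambda(\beta s)\le\beta\E_Ps+O(\beta^2)$, which implies the second.

\subsection{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}
Lemma \ref{lem:drift}(a) and \eqref{eq:inf} give $\E_\nu s\ge d$.

Under $P$, cut the stream into blocks of $n+r$ states. Each block contains $n$ complete buffers. Given the past, the law of a block is at least $p_-$ times its stationary law. So each block forces an alarm with conditional probability at least $p_-\Prob(S_{1:n}\ge b)$, and
\[
\Prob(S_{1:n}\ge b)\le\frac{n+r}{p_-\,\text{MTBFA}} .
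\]
Fix $0<\beta'<\beta$. Integrating over $b$ gives $\E_Pe^{\beta'S_{1:n}}\le Cn$ for all $n$.

Let $\nu'$ be the law of $(X_{1-r},\dots,X_n)$ whose density with respect to the stationary $P$-chain is
\[
Z_{r-1}(X_{1-r},\dots,X_0)\prod_{t=1}^n\frac{Z_r(X_{t-r},\dots,X_t)}{Z_{r-1}(X_{t-r},\dots,X_{t-1})}.
\]
This is the order-$r$ Markov extension of $\nu$. As $\nu$ is stationary, each $B_t$ has the same law under $\nu'$ as under $\nu$. Hence $\E_{\nu'}S_{1:n}\ge nd$, and the relative entropy of $\nu'$ is $nH_r(\nu)+O(1)$. The entropy inequality $\E_{\nu'}f\le\mathrm{KL}(\nu'\|P)+\log\E_Pe^f$, with $f=\beta'S_{1:n}$, yields $\beta'nd\le nH_r(\nu)+O(\log n)$. Let $n\to\infty$ and then $\beta'\uparrow\beta$.

\subsection{Proof of Lemma \ref{lem:construction}}\label{app:construction}
We build a chain with a hidden mode, compute its densities, and then store the mode in the fine digits of the state.

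\emph{Step 1: parameters.} Fix $\delta\in(0,1/2]$ with $(1-\delta)p_->\eta$. Let $R$ be the largest integer with $\theta^R\ge64\epsilon^2/(\delta\eta^2)$. Then $R\epsilon\to0$ and $\theta^R=O(\epsilon^2)$. Put
\[
v_j=\delta\eta\theta^{j-1}\quad(1\le j\le R),\qquad v_0=1-\sum_{j=1}^Rv_j\ge1-\delta .
\]
Note that $v_j\ge64\epsilon^2/(\eta\theta)$ for $1\le j\le R$. Define
\[
\chi_1=\frac{v_1}{4\epsilon},\qquad\chi_{j+1}=\frac{\theta(1-\epsilon)\chi_j-2\epsilon}{1+4\epsilon}\quad(j<R).
\]
For small $\epsilon$ we have $((1-\epsilon)/(1+4\epsilon))^R\ge1/2$. Iterating the recursion therefore gives
\begin{equation}\label{eq:chi}
\chi_j\ge\frac{v_j}{8\epsilon}-\frac{2\epsilon}{\eta}\ge\frac{v_j}{16\epsilon},
\qquad\text{so}\qquad
\frac{2\epsilon}{\chi_j}\le\frac{32\epsilon^2}{v_j}\le\frac\theta2 .
\end{equation}
Set $\rho_R=0$ and, for $j<R$,
\[
\rho_j=\theta(1-\epsilon)-2\epsilon/\chi_j=(1+4\epsilon)\chi_{j+1}/\chi_j .
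\]
Then $0\le\rho_j\le\theta(1-\epsilon)$ and $\theta-\rho_j\ge2\epsilon/\chi_j$ for all $j\le R$. By \eqref{eq:chi}, for small $\epsilon$,
\[
\omega:=\sum_{j=1}^Rv_j(\theta-\rho_j)\le\delta\epsilon+32R\epsilon^2+v_R\le\epsilon .
\]

\emph{Step 2: the hidden chain.} The set of modes is $\mathcal M=\{0\}\cup(\{1,\dots,R\}\times\{+,-\})$. Let $e_0$ and $e_j^\pm$ be the corresponding unit row vectors, and put
\[
\bar e_j=\frac{e_j^++e_j^-}{2},\qquad w_j=\chi_j\frac{e_j^+-e_j^-}{2},\qquad v=v_0e_0+\sum_{j=1}^Rv_j\bar e_j .
\]
These vectors form a basis. Let $\bar e_{R+1}=w_{R+1}=0$, $q=p(1+z)$ and $\zeta=z/(1+z)$. Then $|\zeta|\le2\epsilon$, $\int q\,\pi(dy)=1$ and $\int q\zeta\,\pi(dy)=0$. Define a matrix $G=G(x,y)$ by
\begin{align}
vG&=q[v+\zeta w_1]=p[(1+z)v+zw_1],\label{eq:Gv}\\
w_jG&=q[(1-2\zeta)w_{j+1}-\zeta v]=p[(1-z)w_{j+1}-zv],\label{eq:Gw}\\
\bar e_jG&=\eta e_0+q[\rho_j\bar e_{j+1}+(\theta-\rho_j)v].\notag
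\end{align}
After integration against $\pi(dy)$, $G$ preserves the sum of the entries of each basis vector. So every row of $G$ has total mass one.

We claim that every row is entrywise at least $\eta e_0$. First,
\[
e_j^\pm G=\eta e_0+q\Big[\rho_j\bar e_{j+1}\pm\frac{1-2\zeta}{\chi_j}w_{j+1}+\Big(\theta-\rho_j\mp\frac{\zeta}{\chi_j}\Big)v\Big].
\]
The bracket is nonnegative, because $|1-2\zeta|\chi_{j+1}/\chi_j\le\rho_j$ for $j<R$ and $|\zeta|/\chi_j\le\theta-\rho_j$. Second,
\[
v_0(e_0G-\eta e_0)=q\Big[(1-\omega)v+\zeta w_1-\sum_{j=1}^Rv_j\rho_j\bar e_{j+1}\Big]-\eta e_0 .
\]
The entries $(j+1,\pm)$ are nonnegative since $(1-\omega)v_{j+1}\ge\theta(1-\epsilon)v_j\ge\rho_jv_j$. The entries $(1,\pm)$ are nonnegative since $|\zeta|\chi_1\le v_1/2\le(1-\omega)v_1$. The entry $0$ is at least $p_-(1-\epsilon)^2(1-\delta)-\eta$, which is positive for small $\epsilon$. This proves the claim.

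Thus $G(x,y)(i,i')\pi(dy)$ is a Markov kernel on $\X\times\mathcal M$. It dominates $\eta$ times the law $\pi$ placed on mode $0$. Let $\nu_z$ be the law of the $\X$-component of its stationary chain.

\emph{Step 3: the invariant law.} Suppose that the state and mode have the vector density $a(x)v+\sum_ju_j(x)w_j$ with respect to $\pi$. By \eqref{eq:Gv} and \eqref{eq:Gw}, the density one step later has the same form, with coefficients
\[
a'=\int p\Big[(1+z)a-z\sum_ju_j\Big]\pi(dx),\qquad u_1'=\int pza\,\pi(dx),\qquad u_{j+1}'=\int p(1-z)u_j\,\pi(dx).
\]
The conditions $\int a\,d\pi=1$ and $\int u_j\,d\pi=0$ are preserved. Since $\int p(x,y)\pi(dx)=1$ and $p\ge p_-$, the map $f\mapsto\int pf\,\pi(dx)$ contracts centered functions by the factor $1-p_-$ in $L^\infty(\pi)$. So $U=\|a-1\|_\infty+\sum_j\|u_j\|_\infty$ satisfies
\[
U'\le(1-p_-)U+2\epsilon(1+U).
\]
Start from $a=1$ and $u_j=0$. If $\epsilon\le p_-/4$, then $U\le4\epsilon/p_-$ at all times. The densities converge in $L^1$ to the invariant density, which therefore has the same form and obeys the same bound. Under the hypothesis of (b), the choice $a=1$, $u_j=0$ is itself invariant.

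The same estimate with the $u_j$ omitted shows that $(1+z)P$ has invariant density $1+O(\epsilon)$. This kernel lies in $\Dc$ because $q\ge\eta$.

\emph{Step 4: path densities.} Multiply the invariant vector density at $X_0$ by the matrices $(G/p)(X_{t-1},X_t)$ for $t=1,\dots,n$. The result is $Z_nv+\sum_ju_{n,j}w_j$ for some $u_{n,j}$, since the entries of $v$ sum to one and those of $w_j$ sum to zero. Put $c_n=Z_n-\sum_ju_{n,j}$. Equations \eqref{eq:Gv} and \eqref{eq:Gw} give
\[
Z_n=Z_{n-1}+z_nc_{n-1},\qquad u_{n,1}=z_nZ_{n-1},\qquad u_{n,j+1}=(1-z_n)u_{n-1,j}\quad(j<R),
\]
and consequently
\begin{equation}\label{eq:c}
c_n=c_{n-1}+(1-z_n)u_{n-1,R}.
\end{equation}
In case (b), all $u_{0,j}$ vanish and $c_0=1$. Hence $c_n=1$ for $n\le R$, which proves (b).

In general, $|Z_n|+\sum_j|u_{n,j}|$ grows by a factor of at most $1+2\epsilon$ per step. For $n\le\epsilon^{-1/2}$ this gives $c_n=O(1)$ and $Z_n=1+O(\sqrt\epsilon)$. By Step 3, $c_0=1+O(\epsilon)$, and the first $R$ increments in \eqref{eq:c} have total absolute value $O(\sum_j|u_{0,j}|)=O(\epsilon)$. For $n>R$, the increment is
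\[
z_{n-R}Z_{n-R-1}\prod_{i=n-R+1}^n(1-z_i)=z_{n-R}+O(\epsilon^{3/2}).
\]
Summing at most $\epsilon^{-1/2}$ such terms proves (a).

\emph{Step 5: removing the hidden mode.} A Polish space with a nonatomic probability measure is Borel isomorphic to $[0,1)$ with Lebesgue measure \cite[Theorem 17.41]{kechris}. We identify $(\X,\pi)$ with this space. Split each dyadic interval of length $2^{-N}$ into $|\mathcal M|$ equal pieces, labeled by the modes, and let $\ell_N(x)$ be the label of $x$. Let $G_N(x,y)$ be the average of $G(x,\cdot)$ over the dyadic interval that contains $y$. Define
\[
Q_N(x,dy)=|\mathcal M|\,G_N(x,y)\big(\ell_N(x),\ell_N(y)\big)\,dy .
\]
This is a Markov kernel on $\X$. It satisfies $Q_N(x,\cdot)\ge\eta\phi_N$, where $\phi_N$ is uniform on $\{\ell_N=0\}$. So $Q_N\in\Dc$.

If the $Q_N$-chain starts from $\phi_N$, the Lebesgue density of $(X_0,\dots,X_n)$ is
\[
\sum_{i_0=0,\ i_1,\dots,i_n\in\mathcal M}\ \prod_{t=1}^nG_N(x_{t-1},x_t)(i_{t-1},i_t)\ \prod_{t=0}^n|\mathcal M|\mathbf 1\{\ell_N(x_t)=i_t\}.
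\]
By martingale convergence, $G_N\to G$ boundedly and almost everywhere. The last product is bounded uniformly in $N$, and has average one on every dyadic cube of side at least $2^{-N}$. It therefore tends to $1$ weakly-$*$ in $L^\infty$. Hence the expectation of any bounded Borel function of $X_0,\dots,X_n$ converges to its value under the hidden chain started from $\pi$ in mode $0$. At time $t$, both chains are within $\theta^t$ of stationarity in total variation, uniformly in $N$. Shift the function by $t$ steps, let $N\to\infty$, and then let $t\to\infty$. This shows that $\nu_z$ is a Doeblin limit.

\subsection{Proof of Theorem \ref{thm:blind}}\label{app:blind}
Choose a Borel function $f:\X\to\{-1,1\}$ with $\int f\,d\pi=0$, and put
\[
z(x,y)=\epsilon\,p_-f(x)f(y)/p(x,y).
\]
Both $z$ and $-z$ satisfy the hypotheses of Lemma \ref{lem:construction}(b). So $\nu_{\pm z}$ has density $1\pm(z_1+\dots+z_r)$ whenever $r\le R+1$. In particular,
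\[
\E_{\nu_{\pm z}}\xi_1=\pm\epsilon y_0,\qquad y_0=p_-\iint\psi(x,y)f(x)f(y)\,\pi(dx)\pi(dy).
\]
The vector $y_0$ is nonzero because $k$ is characteristic. By stationarity $\E_{\nu_z}D_1=\E_{\nu_z}\xi_1\ne0$, so $D_1$ is not almost surely zero under $P$, and $\Gamma\ne0$.

Take $\epsilon=2\Delta/\|y_0\|$. Then $\nu_z$ and $\nu_{-z}$ are admissible, and $R=r_*+O(1)$. For $r\le R+1$, their equal mixture $\nu$ has $Z_r=1$. The inequality now follows from \eqref{eq:inf}. Since $H_r(\nu)=0$, Lemma \ref{lem:entropy} shows that no pair $(\beta,d)$ is achieved.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $\nu$ be either $\nu_z$ or the stationary chain with kernel $(1+z)P$. In both cases $Z_1=Z_0+z_1(1+O(\epsilon))$. Since $\E_P[Z_0D_1]=0$, stationarity gives
\begin{equation}\label{eq:shift}
\E_\nu\xi_1=\E_\nu D_1=\E_P[z_1D_1]+O(\epsilon^2).
\end{equation}

Fix $\varsigma>1$ and $J\ge1$. Let $\Pi$ be the projection onto the span of $f^1,\dots,f^J$, and let $\Sigma_J=\sum_{i\le J}\kappa_i^2$. For $\sigma\in\{-1,1\}^J$, put
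\[
z^\sigma=\frac{\varsigma\Delta}{\sqrt{\Sigma_J}}\sum_{i\le J}\sigma_i\ip{f^i}{D}.
\]
Then $|z^\sigma|\le\epsilon:=C\Delta$ for a fixed $C$, and $\|\E_P[z_1^\sigma D_1]\|=\varsigma\Delta$. Let $R=r_*+O(1)$ be as in Lemma \ref{lem:construction}, and put $L=r-1-R\sim r-r_*$.

If $r\le\epsilon^{-1/2}$, let $\nu^\sigma=\nu_{z^\sigma}$. Otherwise let $\nu^\sigma$ be the stationary chain with kernel $(1+z^\sigma)P$. By \eqref{eq:shift}, each $\nu^\sigma$ is admissible for small $\Delta$. From now on, $\nu$ is their uniform mixture, $Z_n$ is its density, and $\E_\sigma$ denotes the average over $\sigma$. Put
\[
Y=\sum_{i=1}^L\E_\sigma[z_i^\sigma z_r^\sigma]=\frac{\varsigma^2\Delta^2}{\Sigma_J}\ip{W}{D_r},\qquad W=\Pi\sum_{i=1}^LD_i .
\]
We claim that
\begin{equation}\label{eq:claim}
Z_{r-1}\ge1-o(1),\qquad Z_r/Z_{r-1}=1+o(1),\qquad\|Z_r-Z_{r-1}-Y\|_2=o(\sqrt L\,\epsilon^2),
\end{equation}
where the first two estimates are uniform and $\|\cdot\|_2$ is the $L^2$ norm under $P$.

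If $r\le\epsilon^{-1/2}$, the claim follows from Lemma \ref{lem:construction}(a) and $\E_\sigma z_r^\sigma=0$. In this case $Z_r-Z_{r-1}-Y=O(\epsilon^2)$.

If $r>\epsilon^{-1/2}$, then $R=o(r)$ and $L\sim r$. Here $Z_n=\E_\sigma[a^\sigma(X_0)M_n^\sigma]$, with $a^\sigma=1+O(\epsilon)$ and $M_n^\sigma=\prod_{i\le n}(1+z_i^\sigma)$. Thus $|Z_r/Z_{r-1}-1|\le\epsilon$. Pairing $\sigma$ with $-\sigma$ and comparing arithmetic and geometric means gives
\[
Z_{r-1}\ge(1-O(\epsilon))(1-\epsilon^2)^{r/2}=1-o(1).
\]
For $n\le r$ we have $\|M_n^\sigma-1\|_2^2\le(1+\epsilon^2)^r-1=O(r\epsilon^2)$. By orthogonality of martingale differences,
\[
\Big\|M_{r-1}^\sigma-1-\sum_{i<r}z_i^\sigma\Big\|_2=\Big\|\sum_{i<r}z_i^\sigma(M_{i-1}^\sigma-1)\Big\|_2=O(r\epsilon^2),\qquad
\Big\|\sum_{L<i<r}z_i^\sigma\Big\|_2\le\sqrt R\,\epsilon .
\]
Both are $o(\sqrt L\,\epsilon)$, and so is $\|(a^\sigma-1)M_{r-1}^\sigma\|_2$. Multiplying by $z_r^\sigma$ and averaging over $\sigma$ proves \eqref{eq:claim}.

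Now let $x=Z_r/Z_{r-1}-1$. Since $\E_P[Z_{r-1}x]=0$, \eqref{eq:claim} gives
\[
H_r(\nu)=\E_P\big[Z_{r-1}\big((1+x)\log(1+x)-x\big)\big]\le\big(\tfrac12+o(1)\big)\|Z_r-Z_{r-1}\|_2^2 .
\]
By \eqref{eq:mix}, $\E_P[\Gamma(X_{r-1})\mid\F_L]=\Gamma+O(\theta^R)$ in operator norm. Also $\E_P[W\otimes W]=L\,\Pi\Gamma\Pi$. Therefore
\[
\E_P\ip{W}{D_r}^2=\E_P\ip{W}{\Gamma(X_{r-1})W}=L(\Sigma_J+o(1)),
\]
and $H_r(\nu)\le(1+o(1))\varsigma^4L\Delta^4/(2\Sigma_J)$. Apply Lemma \ref{lem:entropy}, and then let $\varsigma\downarrow1$ and $J\to\infty$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
In this proof $L=r-g\sim r-r_*$. Note that $\theta^g=o(\Delta^2)$.

\emph{Delay.} By \eqref{eq:mix} and \eqref{eq:ref}, uniformly over $Q\in\Qc_\Delta$,
\[
\E_Qs=\|\mu_Q-\hat\mu\|^2+O(\theta^g)-\Delta^2/2\ge(1-o(1))\Delta^2/2 .
\]
Lemma \ref{lem:drift}(a) gives the stated $d$.

\emph{Decomposition under $P$.} Put $e=\hat\mu-\mu_P$ and $V_t=L^{-1}\sum_{j=g}^{r-1}\xi_{t-j}$. Then $s(B_t)=\ip{\xi_t-e}{V_t-e}-\Delta^2/2$. We have $\ip{e}{V_t}\equiv\ip{e}{\xi_t}\equiv\ip{e}{D_t}$. Substituting $\xi_t=D_t+h(X_{t-1})-h(X_t)$ and summing by parts gives
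\begin{equation}\label{eq:decomp}
s(B_t)\equiv Y_t+Y_t'+\|e\|^2-\Delta^2/2,\qquad Y_t=\ip{D_t}{V_t-2e},\quad Y_t'=\ip{h(X_t)}{V_{t+1}-V_t}.
\end{equation}
Below, $u>0$ is of order $L\Delta^2$, so $u\to0$. Fix $\varsigma>1$ and let $\varsigma'=\varsigma/(\varsigma-1)$.

\emph{The term $Y'$.} The vector $V_{t+1}-V_t$ is $\F_{t+1-g}$-measurable and has norm at most $4/L$. Hence $|\E_P[Y_t'\mid\F_{t-i}]|\le C\theta^i/L$ for $0\le i<g$. Telescoping the conditional expectations gives
\[
Y_t'\equiv\E_P[Y'_t\mid\F_{t+1-g}]+\sum_{i=0}^{g-2}\big(\E_P[Y_{t+i}'\mid\F_t]-\E_P[Y_{t+i}'\mid\F_{t-1}]\big).
\]
The sum is a martingale difference bounded by $C/L$. By Hoeffding's lemma,
\begin{equation}\label{eq:small}
\Lambda(uY')\le C(u\theta^g/L+u^2/L^2)=o(L\Delta^4).
\end{equation}

\emph{The term $Y$.} The $Y_t$ are martingale differences bounded by a constant $C$. Their conditional variance is
\[
W_t=\ip{V_t-2e}{\Gamma(X_{t-1})(V_t-2e)}.
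\]
Since $L\to\infty$ and $\sqrt L\|e\|\to0$, we have, uniformly,
\[
\sqrt L(V_t-2e)=L^{-1/2}\sum_{j=g}^{r-1}D_{t-j}+o(1).
\]
Condition on $X_{t-2r}=x$. By \eqref{eq:pinelis}, $LW_t$ has an exponential tail, uniformly in $x$ and $\Delta$. Its conditional mean is $\tr(\Gamma^2)+o(1)$, uniformly in $x$. To see this, use $\E_P[\Gamma(X_{t-1})\mid\F_{t-g}]=\Gamma+O(\theta^g)$, the orthogonality of the $D_{t-j}$, and
\[
\E_P[\ip{D_{t-j}}{\Gamma D_{t-j}}\mid X_{t-2r}=x]=\tr(\Gamma^2)+O(\theta^r).
\]
Let $0<y=O(u^2)$, so that $2ry/L=O(rL\Delta^4)\to0$. Apply H\"older's inequality over the $2r$ residue classes of $t$, and condition successively within each class. Expanding the exponential to first order, we obtain
\begin{equation}\label{eq:W}
\Lambda(yW)\le\frac1{2r}\log\sup_x\E_P\big[e^{2ryW_t}\mid X_{t-2r}=x\big]\le\frac yL\big(\tr(\Gamma^2)+o(1)\big).
\end{equation}
Because $e^x\le1+x+x^2e^{|x|}/2$, the process
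\[
\exp\sum_{t=1}^n\Big(\varsigma uY_t-\tfrac12\varsigma^2u^2e^{C\varsigma u}W_t\Big)
\]
is a supermartingale. H\"older's inequality with exponents $\varsigma,\varsigma'$ and \eqref{eq:W} now give
\begin{equation}\label{eq:big}
\Lambda(uY)\le\frac1{\varsigma'}\Lambda\Big(\tfrac12\varsigma\varsigma'u^2e^{C\varsigma u}W\Big)\le(\varsigma+o(1))\frac{u^2\tr(\Gamma^2)}{2L}.
\end{equation}

\emph{False alarms.} Take $\beta=L\Delta^2/(\varsigma^3\tr(\Gamma^2))$. By convexity, \eqref{eq:decomp}, \eqref{eq:small} and \eqref{eq:big},
\[
\Lambda(\beta s)\le\frac{\Lambda(\varsigma\beta Y)}{\varsigma}+\frac{\Lambda(\varsigma'\beta Y')}{\varsigma'}+\beta\|e\|^2-\frac{\beta\Delta^2}2\le\frac{\beta\Delta^2}{2}\Big(\frac1\varsigma-1+o(1)\Big).
\]
This is eventually negative, so Lemma \ref{lem:drift}(b) applies. Since $\varsigma>1$ is arbitrary, the theorem follows.

\subsection{Proof of Theorem \ref{thm:long}}\label{app:long}
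Fix $\varsigma>1$ and put $z=\varsigma\Delta\ip{f^1}{D}/\kappa_1$. By \eqref{eq:shift}, the stationary chain $\nu$ with kernel $(1+z)P$ is admissible for small $\Delta$. For every $r$,
\[
H_r(\nu)=\E_\nu\log(1+z_1)=\big(\tfrac12+o(1)\big)\E_Pz_1^2=(1+o(1))\frac{\varsigma^2\Delta^2}{2\kappa_1}.
\]
Lemma \ref{lem:entropy} gives the lower bound as $\varsigma\downarrow1$.

For the upper bound, fix $A$ and use the stated score, which eventually fits in the buffer. By Jensen's inequality, $\E_Qs\ge(1-o(1))\Delta/2$ on $\Qc_\Delta$. Let $\beta=\Delta/(\varsigma\kappa_1)$ and $\Xi=\xi_1+\dots+\xi_n$. Apply H\"older's inequality over the $n$ residue classes, and then use $p\le p_+$ and $\|\xi_1\|\le2$. This gives
\[
\Lambda(\beta s)+(1-o(1))\frac{\beta\Delta}{2}\le\frac1n\log\sup_x\E_P\big[e^{\beta\|\Xi\|}\mid X_0=x\big]\le\frac1n\log\big(p_+e^{4\beta}\,\E_Pe^{\beta\|\Xi\|}\big).
\]
Stationary ergodic real martingale differences with finite variance obey the central limit theorem \cite{billingsley}. Applying this to finite-dimensional projections, and using $\tr\Gamma<\infty$, shows that $\Xi/\sqrt n$ converges in law to a centered Gaussian vector $N$ with covariance $\Gamma$. By \eqref{eq:pinelis}, the exponential moments of the norm converge too. The Gaussian concentration inequality \cite[Theorem 5.5]{blm} gives
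\[
\log\E e^{u\|N\|}\le u\sqrt{\tr\Gamma}+u^2\kappa_1/2\qquad(u\ge0).
\]
Since $\beta\sqrt n\to\sqrt A/(\varsigma\kappa_1)$, we conclude that
\[
\limsup_{\Delta\to0}\frac{\Lambda(\beta s)}{\Delta^2}\le\frac1{2\varsigma^2\kappa_1}-\frac1{2\varsigma\kappa_1}+O(A^{-1/2}).
\]
This is negative for large $A$. By Lemma \ref{lem:drift}, the score then achieves a pair with $1/(\beta d)=(1+o(1))2\varsigma\kappa_1/\Delta^2$. Let $\varsigma\downarrow1$.

\end{document}
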